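\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\es}{\mathrm{es}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\mass}{A^{\star}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}

\title{No Better Than the Worst Case:\\ The Additive Threshold for Forced-Weight Eviction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
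KV-cache eviction keeps $s$ of $N$ keys and renormalizes their attention weights. Shi and Gu showed that it is $\NP$-complete to decide whether some kept set has zero error, but their additive gap is negligible against the radius $D$ of the values. We determine the exact gap. Let $W(p,s)$ be the largest possible error of the best kept set, over all values of radius one, for attention weights $p$. Whenever the effect of a single key is polynomially smaller than $W$, it is $\NP$-hard to distinguish error $0$ from error above $(1-\varepsilon)DW$, provided that the reduction can compute, or is given, one nearly worst instance. A deterministic polynomial-time selector attains $(1+\varepsilon)DW$ for every $p$ and $s$. For uniform weights and $N^\delta\le s\le N-N^\delta$, the threshold is $D\sqrt{(N-s)/(s(N-1))}$, so a random kept set already has the optimal additive guarantee unless $\PP=\NP$. It is also $\NP$-hard to tell whether the best subset removes all of the error of top-mass selection or less than an $\varepsilon$ fraction of it.
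\end{abstract}

\section{Introduction}\label{sec:intro}
An attention head outputs a weighted mean of value vectors. After eviction it outputs the mean of the surviving vectors, with the same weights rescaled to sum to one. Shi and Gu~\citep{shigu} call these weights \textit{forced} and ask how much a good choice of subset can gain. They prove that deciding whether the best subset has zero error is $\NP$-complete, and they deduce that its error cannot be estimated within any factor, or within an additive $N^{-2}$ on their integer instances. Two other recent papers prove exact hardness by similar reductions from \textsc{Partition}~\citep{geh,dropkv}.

These reductions rely on the low-order bits of large numbers. With uniform weights in one dimension, rounding and dynamic programming find a subset within $D/N^C$ of the optimum, for any constant $C$, where $D$ is the radius of the values. They therefore leave open whether an efficient selector can come close to the best subset on the scale at which eviction errors occur. Hardness on that scale is known for the related problem of balancing vectors with signs, with a small unspecified constant~\citep{cnn,zhang}.

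We find the threshold, including its constant. Our reduction starts from \emph{any} instance and a formula, and it changes only the values. If the formula is satisfiable, the new instance has a kept set of error exactly zero. Otherwise its optimal error is essentially as large as that of the starting instance, up to a term that measures the effect of a single key. Starting from a worst instance thus gives the largest gap that the weights allow, and we give a selector that matches it (\S\ref{sec:operator}). We then evaluate the threshold for uniform weights, for weights of moderate spread, and for a family on which top-mass selection is optimal (\S\ref{sec:explicit}).

The main tool is a set of vectors that has a zero-sum subset of prescribed size when a formula is satisfiable, and whose subset sums are otherwise all nearly as long as those of a regular simplex. It is built from Label Cover and long codes, following an approach used for quadratic programs~\citep{abhks} (App.~\ref{app:related}).

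\section{Operator and Additive Threshold}\label{sec:operator}
\begin{definition}[Terminology, after~\citep{shigu}]
An \textit{instance} consists of positive \textit{masses} $p_1,\dots,p_N$ of sum one and points $v_1,\dots,v_N\in\R^d$. Its mean is $\mu=\sum_jp_jv_j$ and its \textit{radius} is $D=\max_j\norm{v_j-\mu}$. For a nonempty $A\subseteq[N]$ and a budget $1\le s<N$, put
\[
p(A)=\sum_{j\in A}p_j,\qquad
\es(A)=\Big\lVert\mu-\sum_{j\in A}\frac{p_j}{p(A)}v_j\Big\rVert,\qquad
\ES(s)=\min_{\abs A=s}\es(A).
\]
The \textit{top-mass set} $\mass_s$ holds the $s$ largest masses, and $\bar m_s=1-p(\mass_s)$. When $\es(\mass_s)>0$, the \textit{closable share} is $c=1-\ES(s)/\es(\mass_s)$. A \textit{selector} returns a set of size $s$.
\end{definition}

Norms are Euclidean unless marked. Inputs to algorithms are rational, and $d$ is part of the input. With $g_j=p_j(v_j-\mu)$ we have $\sum_jg_j=0$, and hence, as in~\citep{shigu},
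\begin{equation}\label{eq:basic}
\es(A)=\frac{\norm{\sum_{j\in A}g_j}}{p(A)}=\frac{\norm{\sum_{j\notin A}g_j}}{p(A)}
\le D\min\Big\{1,\frac{1-p(A)}{p(A)}\Big\}.
\end{equation}

\begin{definition}[Worst case and grain]
The \textit{worst-case error} $W=W(p,s)\le1$ is the supremum of $\ES(s)/D$ over all points, in all dimensions, with $D>0$. Let $\lambda=\min(s,N-s)/N$, and let $\underline m_s$ be the sum of the $s$ smallest masses. The \textit{grain} is
\[
\zeta=\zeta(p,s)=\frac{p_{\max}}{\max(\lambda,\underline m_s)}.
\]
\end{definition}

For uniform masses $\zeta=1/s$, the weight of one kept key. At any fixed ratio $s/N$ it is $O(p_{\max})$. Our main theorem places no condition on the masses or the budget.

\begin{theorem}[Computational Hardness]\label{thm:hard}
For every $\varepsilon\in(0,1)$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given an instance $(p,v)$ of radius $D$, a budget $s$ and a 3-CNF formula $\varphi$ of length $\abs\varphi\ge2$, it outputs points $v'$ such that $(p,v')$ has radius at most $D$, and its optimal error $\ES'(s)$ satisfies
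\begin{align*}
\ES'(s)&=0&&\text{if $\varphi$ is satisfiable,}\\
\ES'(s)&\ge(1-\varepsilon)\,\ES(s)-\abs\varphi^C(\log N)\,\zeta D&&\text{otherwise (App.~\ref{app:hard}).}
\end{align*}
\end{theorem}

A set with error at most $DW$ always exists, by definition. The next theorem says that one can nearly be found, although we have no formula for $W$ in general.

\begin{theorem}[Matching Selector]\label{thm:sel}
For every $\varepsilon\in(0,1)$ there is a deterministic polynomial-time selector that, on every instance and budget, returns a set $A$ with $\es(A)\le(1+\varepsilon)D\,W(p,s)$ (App.~\ref{app:sel}).
\end{theorem}

A \textit{family} specifies masses of polynomial bit length and a budget for every large $N$, or for every large even $N$. It is \textit{diffuse} if $\zeta\le N^{-\delta}W$ for some constant $\delta>0$. It is \textit{explicit} if in time $N^{O(1)}$ one can compute the masses, the budget, a $(1+o(1))$-approximation of $W$, and points with $\ES(s)/D\ge(1-o(1))W$.

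\begin{corollary}[Threshold]\label{cor:threshold}
Fix $\varepsilon\in(0,1)$ and an explicit diffuse family. On its masses and budgets it is $\NP$-hard to distinguish
\[
\ES(s)=0\qquad\text{from}\qquad\ES(s)>(1-\varepsilon)DW .
\]
Unless $\PP=\NP$, no polynomial-time selector guarantees $\es(A)\le\ES(s)+(1-\varepsilon)DW$ on the family, and no polynomial-time algorithm estimates $\ES(s)$ within $(1-\varepsilon)DW/2$. For a diffuse family that is not explicit, the reduction uses polynomial advice, and the same conclusions hold unless $\NP\subseteq\PP/\mathrm{poly}$.
\end{corollary}

All three constants are optimal. No instance has $\ES(s)>DW$, the set $A$ of Theorem~\ref{thm:sel} has error at most $(1+\varepsilon)DW$, and $\es(A)/2$ estimates $\ES(s)$ within half of that.

\paragraph{Proof outline.} Averaging an instance over permutations of keys with nearly equal masses cannot lower its optimal error by much. It also splits the instance into orthogonal pieces: one records how many keys of each mass are kept, and the others are regular simplices. The reduction replaces each large simplex by the vectors of Lemma~\ref{lem:gadget}. The selector optimizes the counts and then derandomizes the permutations.

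\section{Explicit Thresholds}\label{sec:explicit}
\begin{proposition}[Values of the Threshold]\label{prop:values}
Fix $\delta>0$ and write $k=\min(s,N-s)$. The following families are diffuse, and they are explicit if their masses and budgets are computable in time $N^{O(1)}$ (App.~\ref{app:values}).
\begin{enumerate}
\item[(a)] Uniform masses with $k\ge N^\delta$. Here $W=\sqrt{(N-s)/(s(N-1))}$.
\item[(b)] Any masses with $p_{\max}/p_{\min}\le k^{1/4}$ and $k\ge N^\delta$. Here $W=(1+o(1))\norm p\sqrt{(N-s)/s}$.
\item[(c)] The budget $s=N/2$, where half of the keys share the mass $m=1/\lceil N^{2/3}\rceil$ equally and the other half share $1-m$ equally. Here $W=(1+o(1))\bar m_s$.
\end{enumerate}
\end{proposition}

\paragraph{Random selection.} For uniform masses, a uniformly random kept set has root-mean-square error at most $DW$. By (a), reading the values does not improve this additive guarantee by any constant factor in polynomial time unless $\PP=\NP$, even under the promise that a perfect subset exists.

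\paragraph{Top-mass selection.} Top-mass has error at most $D\bar m_s/(1-\bar m_s)$ by~\eqref{eq:basic}. By (c), an additive guarantee of $(1-\varepsilon)D\bar m_s$ is $\NP$-hard while $\bar m_s\to0$, so the leading constant of top-mass is optimal. On the same family, the unsatisfiable case at accuracy $\varepsilon/2$ has $\ES(s)>(1-\varepsilon)\es(\mass_s)$. It is therefore $\NP$-hard to distinguish $c=1$ from $c<\varepsilon$. (If the reduction produces $\es(\mass_s)=0$, it has found that the formula is satisfiable.) The share $c$ is the quantity that Shi and Gu measure, and in the worst case no efficient estimate of it beats the constant guess $1/2$ by a fixed margin.

\paragraph{Dimension.} The hard class of~\citep{shigu} has uniform masses, integer points and $s=N/2$. On that class we also obtain the exact gap in every polynomially growing dimension.

\begin{proposition}[Prescribed Dimension]\label{prop:dim}
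Fix $\varepsilon,\delta\in(0,1)$, and let $d=d(N)$ be computable in time $N^{O(1)}$ with $N^\delta\le d\le N$. For uniform masses, points in $\mathbb Z^d$ and $s=N/2$, it is $\NP$-hard to distinguish $\ES(s)=0$ from $\ES(s)>(1-\varepsilon)D\sqrt d/N$ (App.~\ref{app:values}).
\end{proposition}

This is sharp. A zero-sum family in the unit ball of $\R^d$ has, for every cardinality, a subfamily whose sum has squared norm at most $\lfloor(d+1)^2/4\rfloor/d$~\citep[Thm.~1.1(i)]{pinasco}. Hence every such instance has $\ES(N/2)\le(1+1/d)D\sqrt d/N$.

\paragraph{Limitations.} We do not determine the threshold for families that are not diffuse, such as rows dominated by an attention sink. Some condition is needed: at a constant budget, enumeration computes $\ES(s)$ in polynomial time. Our hard instances have growing dimension, which is necessary for uniform masses because the dynamic program of \S\ref{sec:intro} works in every fixed dimension. The exponent in Theorem~\ref{thm:sel} depends on $\varepsilon$, and that selector is not meant for deployment. All of our statements concern worst-case values for one query, so they are consistent with the small shares $c$ measured on trained models.

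\appendix

\section{Proofs}\label{app:proofs}
Here we establish Theorem~\ref{thm:hard} and Corollary~\ref{cor:threshold}. Accuracy parameters are taken to be rational throughout, $e_j$ is a standard basis vector, and $\one_A$ is the indicator of $A$.

\subsection{Identities}
The \textit{form} of an instance is $Q(z)=\norm{\sum_jz_jg_j}^2$ for $z\in\R^N$. It determines everything that we need:
\[
Q(\one)=0,\qquad D^2=\max_jQ(e_j)/p_j^2,\qquad\es(A)=\sqrt{Q(\one_A)}/p(A).
\]

\begin{lemma}[Forms are instances]\label{lem:forms}
Given masses $p$ and a rational positive semidefinite form $Q$ with $Q(\one)=0$, one can compute in polynomial time a rational instance with masses $p$ and form $Q$.
\end{lemma}
\begin{proof}
Symmetric Gaussian elimination writes $Q$ as a sum of squares of rational linear forms with positive rational coefficients. A coefficient $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, since each power of two in the binary expansion of $ab$ is a square or a sum of two squares. This gives rational vectors $g_j$ with $Q(z)=\norm{\sum_jz_jg_j}^2$. They sum to zero, so we take $v_j=g_j/p_j$.
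\end{proof}

For $z\in\R^n$ with average $\beta$, let $\Delta(z)=\frac n{n-1}\sum_j(z_j-\beta)^2$, and let $\Delta=0$ if $n=1$. For $n\ge2$ this is the squared norm of a combination of the unit vertices of a centered regular simplex. It has $\Delta(e_j)=1$ and $\Delta(\one_S)=\abs S(n-\abs S)/(n-1)$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $L_b\subseteq[N]$ be disjoint groups of sizes $n_b\ge1$. Let $\sigma$ permute each group uniformly and independently and fix all other keys, and put $\bar Q(z)=\E\,Q(z\circ\sigma)$. Let $\bar z$ be $z$ with the entries of each group replaced by their average. Then
\begin{equation}\label{eq:avg}
\bar Q(z)=Q(\bar z)+\sum_bq_b\,\Delta(z|_{L_b}),\qquad
\bar g_b=\frac1{n_b}\sum_{j\in L_b}g_j,\quad q_b=\frac1{n_b}\sum_{j\in L_b}\norm{g_j-\bar g_b}^2 .
\end{equation}
If the masses within each group differ by a factor of at most $1+\gamma$, then
\[
\sqrt{\bar Q(e_j)}\le(1+\gamma)Dp_j,\qquad
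\sqrt{\bar Q(\one_A)}\ge\frac{\ES(s)\,p(A)}{1+\gamma}\quad\text{for }\abs A=s .
\]
\end{lemma}
\begin{proof}
We have $\sum_jz_{\sigma(j)}g_j=\sum_j\bar z_jg_j+\sum_bX_b$, where $X_b=\sum_{j\in L_b}(z_{\sigma(j)}-\bar z_j)(g_j-\bar g_b)$. The $X_b$ are independent with mean zero. For $n_b\ge2$, the coefficients in $X_b$ have variance $\nu_b=n_b^{-1}\sum_{j\in L_b}(z_j-\bar z_j)^2$ and pairwise covariance $-\nu_b/(n_b-1)$. Since the vectors $g_j-\bar g_b$ sum to zero, $\E\norm{X_b}^2=\frac{n_b}{n_b-1}\nu_bn_bq_b$, which proves~\eqref{eq:avg}. The two inequalities follow by averaging $Q(e_{\sigma(j)})\le D^2p_{\sigma(j)}^2$ and $Q(\one_{\sigma A})\ge\ES(s)^2p(\sigma A)^2$.
\end{proof}

\subsection{Hardness}\label{app:hard}
We reduce from Label Cover, in the following standard form, which comes from the PCP theorem and parallel repetition~\citep{almss,raz} (see~\citep{feige} for regularity). For each $\eta>0$ there is a constant $R\ge2$ and a polynomial-time map from a 3-CNF formula $\varphi$ to a bipartite multigraph on $U\cup V$, with a map $\pi_e:[R]\to[R]$ for each edge $e=(u,w)\in U\times V$. All vertices of $V$ have the same positive degree. A labeling $\ell:U\cup V\to[R]$ satisfies $e$ if $\pi_e(\ell(u))=\ell(w)$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most an $\eta$ fraction of the edges.

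We first hide the formula in a simplex, and then insert the result into an arbitrary instance.

\begin{lemma}[Hiding a formula in a simplex]\label{lem:gadget}
Fix $\gamma\in(0,1/10]$ and put $\eta=\gamma/400$. There are an integer-valued polynomial $K$ and an algorithm that, given $\varphi$ and integers $n,k$ with $\min(k,n-k)\ge K(\abs\varphi)$, computes in time $n^{O(1)}$ disjoint sets $I,O\subseteq[n]$ and rational vectors $u_1,\dots,u_n$ of dimension at most $(1+\eta)n$. The form $H(z)=(1+\eta)^{-1}\norm{\sum_jz_ju_j}^2$ has these properties.
\begin{enumerate}
\item[(i)] $H(\one)=0$, $H(e_j)\le1$ for all $j$, $\abs I\ge\eta k/2$ and $\abs O\ge\eta(n-k)/2$.
\item[(ii)] If $\varphi$ is satisfiable, then $H(\one_S)=0$ for some $S$ with $\abs S=k$, $I\subseteq S$ and $S\cap O=\emptyset$.
\item[(iii)] Otherwise $H(z)\ge(1-\gamma)\Delta(z)$ for every $z\in\{0,1\}^n$.
\end{enumerate}
\end{lemma}
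\begin{proof}
By complementing $S$ and exchanging $I$ with $O$, we may assume that $\alpha=k/n\le1/2$. Take the Label Cover instance with soundness $\eta$. Let $M\ge\abs\varphi$ be a polynomial in $\abs\varphi$ that bounds both the number of blocks and the number of tests defined below, and set
\[
K=\lceil512(R+1)^4/\eta^3\rceil M^3,\qquad T=\lfloor\eta k/(2M)\rfloor\ge\eta k/(4M).
\]

\emph{Blocks.} For $F\subseteq[R]$ let $\nu(F)=\alpha^{\abs F}(1-\alpha)^{R-\abs F}$ and $\omega_F=(1-\eta)n\,\nu(F)/\abs V$. For every vertex $x$ and every $F$, create a block $(x,F)$ of indices. Its size is $T$ if $x\in U$ and $\lfloor\omega_F\rfloor+T$ if $x\in V$. Regard this size as a main part, which is $0$ on $U$ and $\omega_F$ on $V$, plus an excess in $[0,T]$. The excesses total at most $\eta k/2$.

Given a labeling $\ell$, let $k_1$ be the total size of the blocks with $\ell(x)\in F$, and let $k_0$ be that of the other blocks. Sizes depend on $F$ only through $\abs F$, so $k_1$ and $k_0$ do not depend on $\ell$. Their main parts are $(1-\eta)k$ and $(1-\eta)(n-k)$. We complete the index set $[n]$ with two sets of sizes
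\[
\abs I=k-k_1\in[\eta k/2,\ \eta k],\qquad\abs O=n-k-k_0\in[\eta(n-k)/2,\ \eta(n-k)].
\]

\emph{Clouds and tests.} Partition $[n]$ into \textit{clouds}: the set $I$, each block $(x,F)$ with $F\ne\emptyset$, and the union of $O$ with all blocks $(x,\emptyset)$. Each cloud has at least $T$ indices. For $z\in\R^n$, write $y_I$, $y_{x,F}$ and $y_O=y_{x,\emptyset}$ for the averages of $z$ over the clouds, and write $y(j)$ for its average over the cloud containing $j$. Put $a_{x,i}=y_{x,\{i\}}-y_O$. The \textit{tests} are the following linear forms in $z$:
\begin{align}
&y_{x,F}-y_O-\textstyle\sum_{i\in F}a_{x,i}&&\text{for all }x,F,\label{t1}\\
&y_I-y_O-\textstyle\sum_{i\in[R]}a_{x,i}&&\text{for all }x,\label{t2}\\
&a_{w,i}-\textstyle\sum_{i'\in\pi_e^{-1}(i)}a_{u,i'}&&\text{for all }e=(u,w),\ i\in[R].\label{t3}
\end{align}
Let $\Lambda$ be the least perfect square that is at least $8(R+1)^2k$, and define
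\[
H_0(z)=\sum_{j=1}^n(z_j-y(j))^2+\Lambda\sum_{\text{tests }f}f(z)^2,\qquad H=\frac{H_0}{1+\eta}.
\]
This displays $H_0$ as a sum of at most $n+M\le(1+\eta)n$ squares of rational linear forms, which gives the $u_j$.

\emph{Properties (i) and (ii).} Every term vanishes at $z=\one$. At $z=e_j$ only one cloud average is nonzero, and it is at most $1/T$. The coefficient of a cloud average in a test is at most $R$ in absolute value, and $\Lambda\le32(R+1)^2k$. So $H_0(e_j)\le1+\Lambda MR^2/T^2\le1+\eta$, since $k\ge K$.

If $\ell$ satisfies every edge, let $S$ be the union of $I$ and the blocks with $\ell(x)\in F$. Then $\abs S=k$, and $\one_S$ is constant on clouds, with $y_I=1$, $y_O=0$ and $a_{x,i}=\one[i=\ell(x)]$. All tests vanish, so $H_0(\one_S)=0$.

\emph{Property (iii).} Suppose that $\varphi$ is unsatisfiable, and let $z\in\{0,1\}^n$ have average $\beta$. Both $H$ and $\Delta$ are unchanged by $z\mapsto\one-z$, so assume $\beta\le1/2$. Let $\rho$ be the largest absolute value of a test at $z$, and let $h=y_I+y_O\le2$. Splitting the variance of $z$ within and between clouds gives
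\begin{equation}\label{eq:split}
H_0(z)\ge n\beta(1-\beta)-\Gamma+\Lambda\rho^2,\qquad\Gamma=\sum_j(y(j)-\beta)^2 .
\end{equation}
We bound $\Gamma$ in four steps.

First, the vectors $a_x=(a_{x,i})_{i\in[R]}$ are bounded in $\ell_1$. Take $F=\{i:a_{x,i}<0\}$. Test~\eqref{t1} and $y_{x,F}\ge0$ give $\sum_{i\in F}a_{x,i}\ge-y_O-\rho$, and test~\eqref{t2} gives $\sum_ia_{x,i}\le y_I-y_O+\rho$. Therefore
\begin{equation}\label{eq:l1}
\norm{a_x}_1=\sum_ia_{x,i}-2\sum_{i\in F}a_{x,i}\le t:=h+3\rho .
\end{equation}

Second, they are small in $\ell_2$ on average over $V$. If $t>0$, label the vertices independently, giving $x$ the label $i$ with probability at least $\abs{a_{x,i}}/t$. By test~\eqref{t3}, an edge $(u,w)$ is satisfied with probability at least
\[
t^{-2}\sum_i\abs{a_{w,i}}\big(\abs{a_{w,i}}-\rho\big)\ge\frac{\norm{a_w}^2-R\rho^2}{2t^2}.
\]
The average of this over the edges is at most $\eta$. For a uniform $w\in V$ we obtain
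\begin{equation}\label{eq:l2}
\E_w\norm{a_w}^2\le2\eta t^2+R\rho^2\le4\eta h^2+(R+1)\rho^2 ,
\end{equation}
which also holds when $t=0$.

Third, $\beta$ controls $h$. Let $y_*=(1-\alpha)y_O+\alpha y_I$, so that $\alpha h\le y_*\le h$. Test~\eqref{t1} is identically zero for $F=\emptyset$, so tests~\eqref{t1} and~\eqref{t2} give
\[
y_{w,F}-y_*=\sum_ia_{w,i}\big(\one[i\in F]-\alpha\big)+r_{w,F},\qquad\abs{r_{w,F}}\le\rho\,(\one[F\ne\emptyset]+\alpha).
\]
Draw $F$ from $\nu$. The sum has mean zero and variance at most $\alpha\norm{a_w}^2$. Since $\Pr[F\neq\emptyset]\le R\alpha$, we have $\E_F\abs{r_{w,F}}\le(R+1)\alpha\rho$ and $\E_Fr_{w,F}^2\le2(R+1)\alpha\rho^2$. Hence
\begin{equation}\label{eq:moments}
\E_F\,y_{w,F}\ge\alpha\big(h-(R+1)\rho\big),\qquad
\E_F(y_{w,F}-y_*)^2\le2\alpha\norm{a_w}^2+4(R+1)\alpha\rho^2 .
\end{equation}
Cloud averages are nonnegative, so $n\beta=\sum_jy(j)\ge\sum_{w,F}\omega_Fy_{w,F}\ge\frac n2\E_w\E_F\,y_{w,F}$. Thus $kh\le2n\beta+(R+1)k\rho$. Multiplying by $h\le2$ and using $(R+1)\rho h\le\frac12h^2+\frac12(R+1)^2\rho^2$ yields
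\begin{equation}\label{eq:h}
kh^2\le8n\beta+(R+1)^2k\rho^2 .
\end{equation}

Fourth, $\Gamma\le\sum_j(y(j)-y_*)^2$, because $\beta$ is the mean of the $y(j)$. We split this sum into three parts.
\begin{itemize}
\item The main parts of the blocks contribute at most $8\eta kh^2+6(R+1)k\rho^2$, by~\eqref{eq:moments} and~\eqref{eq:l2}.
\item The excesses and $I$ have total size at most $3\eta k/2$. All cloud averages, and $y_*$, lie in $[0,2h+4\rho]$ by~\eqref{t1} and~\eqref{eq:l1}. These parts contribute at most $12\eta kh^2+48\eta k\rho^2$.
\item The set $O$ has size at most $\eta n$, and $\abs{y_O-y_*}\le\alpha h$. It contributes at most $\eta kh^2$.
\end{itemize}
Adding these and applying~\eqref{eq:h},
\[
\Gamma\le21\eta kh^2+7(R+1)k\rho^2\le168\eta n\beta+\Lambda\rho^2 .
\]
By~\eqref{eq:split} and $\beta\le1/2$, we get $H_0(z)\ge(1-336\eta)n\beta(1-\beta)$. Finally $n\beta(1-\beta)=(1-1/n)\Delta(z)$ and $n\ge1/\eta$, so $H(z)\ge(1-338\eta)\Delta(z)\ge(1-\gamma)\Delta(z)$.
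\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\gamma=\varepsilon/10$ and $\alpha=s/N$, and take $\eta$ and $K=K(\abs\varphi)$ from Lemma~\ref{lem:gadget}.

\emph{Classes.} Let $L_0$ hold the keys with $p_j\le p_{\max}/N$. Divide the other keys into classes $L_1,L_2,\dots$ within which masses differ by a factor of at most $1+\gamma$. There are $B=O(\gamma^{-1}\log N)$ classes in all. With $n_b=\abs{L_b}$, choose $k_b\in\{\lfloor\alpha n_b\rfloor,\lceil\alpha n_b\rceil\}$ such that $\sum_bk_b=s$. Call a class \textit{large} if $b\ne0$ and $\min(k_b,n_b-k_b)\ge K$, and \textit{small} otherwise.

On a large class, apply Lemma~\ref{lem:gadget} to $(\varphi,n_b,k_b)$ to obtain $H_b$, $I_b$ and $O_b$. On a small class, let $I_b$ be any $k_b$ of its keys and let $O_b$ be the rest. Put $I=\bigcup_bI_b$ and $O=\bigcup_bO_b$. Define $x\in[0,1]^N$ to be $k_b/n_b$ on a large class and $\one_{I_b}$ on a small one. We claim that
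\begin{equation}\label{eq:xi}
\sum_j\abs{x_j-\alpha}\,p_j\le\xi:=2KBp_{\max}.
\end{equation}
Indeed, $L_0$ and each large class contribute at most $p_{\max}$. Any other class has
\[
\sum_{j\in L_b}\abs{x_j-\alpha}=k_b(1-\alpha)+(n_b-k_b)\alpha\le2\min(k_b,n_b-k_b)+1\le2K.
\]
We prove the theorem with the additive loss
\[
\frac{16D\xi}{\gamma\eta\max(\lambda,\underline m_s)}=\frac{32KB}{\gamma\eta}\,\zeta D,
\]
which is at most $\abs\varphi^C(\log N)\zeta D$ for a suitable $C$.

\emph{A trivial case.} We always have $\ES(s)\le2D\lambda/\max(\lambda,\underline m_s)$. For $\alpha\le1/2$ this holds because $\underline m_s\le\alpha=\lambda$. For $\alpha>1/2$ it follows from~\eqref{eq:basic} and $\bar m_s\le\lambda$. If $\xi>\gamma\eta\lambda/8$, the loss is therefore at least $\ES(s)$, and we output $v'_j=0$ for all $j$. Assume from now on that $\xi\le\gamma\eta\lambda/8$.

\emph{The new form.} By Lemma~\ref{lem:gadget}(i), every class has $p(I_b)\ge\frac\eta4\sum_{j\in L_b}x_jp_j$ and $p(O_b)\ge\frac\eta4\sum_{j\in L_b}(1-x_j)p_j$. With~\eqref{eq:xi} this gives
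\begin{equation}\label{eq:IO}
p(I),\,p(O)\ge\tfrac\eta4(\lambda-\xi)\ge\eta\lambda/8 .
\end{equation}
Apply Lemma~\ref{lem:avg} with the large classes as its groups, and define
\begin{gather*}
\psi(z)=\sum_{j\in I}\frac{p_jz_j}{p(I)}-\sum_{j\in O}\frac{p_jz_j}{p(O)},\\
Q_1(z)=Q(\bar z)+\sum_{b\text{ large}}q_bH_b(z|_{L_b}),\qquad
Q_2(z)=Q\big(\bar z-\psi(z)x\big)+\sum_{b\text{ large}}q_bH_b(z|_{L_b}).
\end{gather*}
The term $\psi(z)x$ will cancel the error caused by rounding $\alpha n_b$ and by the small classes. The form $Q_2$ is rational and positive semidefinite, and $Q_2(\one)=0$ because $\psi(\one)=0$. We output the instance with form $Q_2/(1+2\gamma)^2$, using Lemma~\ref{lem:forms}.

Since $\sum_jg_j=0$, \eqref{eq:xi} gives $\sqrt{Q(x)}=\norm{\sum_j(x_j-\alpha)g_j}\le D\xi$. By the triangle inequality,
\begin{equation}\label{eq:pert}
\big\lvert\sqrt{Q_2(z)}-\sqrt{Q_1(z)}\big\rvert\le\abs{\psi(z)}\,D\xi .
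\end{equation}

\emph{Radius.} As $H_b(e_j)\le1=\Delta(e_j)$ for $j\in L_b$, we have $Q_1(e_j)\le\bar Q(e_j)\le(1+\gamma)^2D^2p_j^2$. By~\eqref{eq:IO}, $\abs{\psi(e_j)}\xi\le\gamma p_j$. So $\sqrt{Q_2(e_j)}\le(1+2\gamma)Dp_j$, and the output has radius at most $D$.

\emph{Satisfiable case.} Let $S$ be the union of the sets from Lemma~\ref{lem:gadget}(ii) on the large classes and the sets $I_b$ on the small ones. Then $\abs S=s$, and $z=\one_S$ has $\bar z=x$ and $\psi(z)=1$. Every term of $Q_2(z)$ vanishes.

\emph{Unsatisfiable case.} Let $\abs A=s$. Lemma~\ref{lem:gadget}(iii) gives $Q_1(\one_A)\ge(1-\gamma)\bar Q(\one_A)$. Both sums in $\psi(\one_A)$ lie between $0$ and $\min\{1,8p(A)/(\eta\lambda)\}$, and $p(A)\ge\underline m_s$, so
\[
\frac{\abs{\psi(\one_A)}}{p(A)}\le\frac8{\eta\max(\lambda,\underline m_s)} .
\]
By Lemma~\ref{lem:avg} and~\eqref{eq:pert}, the error of $A$ in the output is at least
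\[
\frac{\sqrt{1-\gamma}}{(1+\gamma)(1+2\gamma)}\,\ES(s)-\frac{8D\xi}{\eta\max(\lambda,\underline m_s)} .
\]
The first coefficient is at least $1-4\gamma\ge1-\varepsilon$, and the second term is within the stated loss.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Given $\varphi$, choose $N=\abs\varphi^{O(1)}$ large enough that $\abs\varphi^C\log N\le\varepsilon N^\delta/4$, where $C$ is the constant of Theorem~\ref{thm:hard} at accuracy $\varepsilon/4$. Start from points of radius $D_0>0$ with $\ES(s)\ge(1-\varepsilon/4)D_0W$. The output has radius at most $D_0$, and its optimal error is $0$ or exceeds $(1-\varepsilon)D_0W$ according to whether $\varphi$ is satisfiable.

For the consequences, run this reduction with $\varepsilon/2$ in place of $\varepsilon$. The assumed selector has error at most $(1-\varepsilon)D_0W$ in the first case and above $(1-\varepsilon/2)D_0W$ in the second. The assumed estimate is at most $(1-\varepsilon)D_0W/2$ in the first case and above $D_0W/2$ in the second. A $(1+o(1))$-approximation of $W$ suffices to tell the cases apart.

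For a general diffuse family, we supply the masses, the budget, the approximation of $W$ and the starting points as advice. The points have a short description. Take a nearly worst instance in $\R^N$ with $\mu=0$ and $D=1$, and round its coordinates to multiples of $N^{-3}$. This changes $\ES(s)$ and $D$ by at most $2N^{-2}$, while $W\ge\zeta\ge1/N$.
\end{proof}

\section{Selector Details}\label{app:sel}
This appendix proves Theorem~\ref{thm:sel}. Besides the form of the input, it uses the form of the points $v_j=e_j$, which is
\begin{equation}\label{eq:G}
G(z)=\sum_jp_j^2\big(z_j-\langle p,z\rangle\big)^2,\qquad G(e_j)=p_j^2\norm{e_j-p}^2\le2p_j^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
The case $D=0$ is trivial. Otherwise divide $Q$ by the rational number $D^2$, so that $D=1$. Put $\gamma=\varepsilon/40$ and $\theta_b=(1+\gamma)^{-b}$. Apply Lemma~\ref{lem:avg} to all nonempty levels $L_b=\{j:\theta_{b+1}<p_j\le\theta_b\}$. Then $\norm{\bar g_b}\le\theta_b$ and $q_b\le\theta_b^2$. A set $A$ with counts $k_b=\abs{A\cap L_b}$ has
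\[
\bar Q(\one_A)=\Big\lVert\sum_bk_b\bar g_b\Big\rVert^2+f(k),\qquad f(k)=\sum_{b:\,n_b\ge2}q_b\frac{k_b(n_b-k_b)}{n_b-1}.
\]
Changing one integer count $k_b$ by one within $[0,n_b]$ changes $f$ by at most $\theta_b^2$.

\emph{A reference set.} The form $\bar Q+\gamma G$ belongs to an instance with masses $p$ and radius at most $1+2\gamma$. By the definition of $W$, some $A_0$ of size $s$ has
\begin{equation}\label{eq:ref}
\bar Q(\one_{A_0})+\gamma G(\one_{A_0})\le E^2,\qquad E:=(1+2\gamma)W\,p(A_0).
\end{equation}
From now on $k$ denotes the counts of $A_0$. Let $Z=A_0$ if $p(A_0)\le1/2$, and let $Z$ be the complement of $A_0$ otherwise. By~\eqref{eq:G}, $G(\one_{A_0})\ge\frac14\sum_{j\in Z}p_j^2$. Thus $\ell_b=\abs{Z\cap L_b}$ satisfies
\begin{equation}\label{eq:ell}
\sum_b\ell_b\theta_b^2\le5E^2/\gamma ,
\end{equation}
and $\sqrt\gamma\,p_{\min}/2\le E\le2$.

\emph{Guesses.} The selector tries every value of the following guesses, discards the infeasible ones, and returns the best set that it obtains. It guesses which of the two sets is $Z$, a power of two $\hat E\in[E,2E]$, and a power $P$ of $1+\gamma$ in $[(1-\gamma)p(A_0),\,p(A_0)]$. The number of choices is polynomial in the input length.

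Levels with $\theta_b^2>5\hat E^2/\gamma$ have $\ell_b=0$ by~\eqref{eq:ell}. For levels with $\theta_b^2\le\gamma^4\hat E^2/N$ we guess nothing. At most $B=O(\gamma^{-1}\log(N/\gamma))$ levels remain, and for each of them we guess
\[
t_b=\big\lfloor B\,\ell_b\theta_b^2/(\gamma^4\hat E^2)\big\rfloor .
\]
These nonnegative integers sum to at most $5B/\gamma^5$ by~\eqref{eq:ell}. There are at most $2^{B+5B/\gamma^5}=N^{O_\gamma(1)}$ such sequences.

The correct guesses confine each $k_b$ to a known interval $J_b\subseteq[0,n_b]$ with integer endpoints. The guessed levels and the unguessed levels each contribute at most $\gamma^4\hat E^2$ to $\sum_b\mathrm{len}(J_b)\theta_b^2$. Hence
\begin{equation}\label{eq:box}
\sum_b\mathrm{len}(J_b)\,\theta_b^2\le8\gamma^4E^2,\qquad\sum_{b:\,\mathrm{len}(J_b)\ge1}\theta_b\le3\gamma E .
\end{equation}
For the second inequality, each of its terms is at most $\sqrt8\gamma^2E$ by the first, and the $\theta_b$ decrease geometrically with ratio $1/(1+\gamma)$.

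\emph{Selection.} Minimize $\norm{\sum_b\kappa_b\bar g_b}^2$ over real $\kappa_b\in J_b$ with $\sum_b\kappa_b=s$ and $\sum_b\kappa_b\theta_b\ge P$. A rational convex quadratic program can be solved exactly in polynomial time~\citep{ktk}, and for the correct guesses $k$ is feasible. Round each coordinate of the minimizer up or down to get integers $k'_b\in J_b$ with sum $s$. Only levels with $\mathrm{len}(J_b)\ge1$ are changed.

A uniformly random set $A$ with counts $k'$ has $\E\,Q(\one_A)=\norm{\sum_bk'_b\bar g_b}^2+f(k')$. Fix the membership of one key at a time without increasing the conditional expectation, which is computable because $Q$ is quadratic. By~\eqref{eq:box} and~\eqref{eq:ref}, the resulting set satisfies
\[
Q(\one_A)\le\Big(\Big\lVert\sum_bk_b\bar g_b\Big\rVert+3\gamma E\Big)^2+f(k)+8\gamma^4E^2\le(1+4\gamma)^2E^2 .
\]
Also $p(A)\ge(P-3\gamma E)/(1+\gamma)\ge(1-6\gamma)p(A_0)$, since $W\le1$. Therefore
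\[
\es(A)\le\frac{(1+4\gamma)(1+2\gamma)}{1-6\gamma}\,W\le(1+\varepsilon)W.\qedhere
\]
\end{proof}

\section{Threshold Details}\label{app:values}
This appendix proves the two propositions of \S\ref{sec:explicit}.

\begin{proof}[Proof of Proposition~\ref{prop:values}]
Let $\alpha=s/N$ and $W_0=\norm p\sqrt{(1-\alpha)/\alpha}$. For any masses and a uniformly random $A$ of size $s$, identity~\eqref{eq:avg} with a single group gives
\[
\E\,Q(\one_A)\le D^2\norm p^2\frac{s(N-s)}{N(N-1)} .
\]
Since $\E\,p(A)^2\ge\alpha^2$, some $A$ has $\es(A)^2\le\E\,Q(\one_A)/\alpha^2$. Thus
\begin{equation}\label{eq:upper}
W\le W_0\sqrt{N/(N-1)} .
\end{equation}

(a) The points $v_j=e_j$ have $D^2=1-1/N$, and $\es(A)^2=1/s-1/N$ for every $A$ of size $s$. They attain~\eqref{eq:upper}. Diffuseness is a special case of (b).

(b) Put $r=p_{\max}/p_{\min}$ and $\tau=1/\lceil\log_2N\rceil$, and take
\[
v_j=\big(e_j,\ \tau p_{\min}/p_j,\ \tau p_j/p_{\max}\big)\in\R^{N+2}.
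\]
As $\norm p^2\le p_{\max}\le r/N$, we have $D^2\le1+\norm p^2+2\tau^2=1+o(1)$. Suppose that $\abs A=s$ and $\es(A)\le W_0$. Write $a=p(A)$ and $a'=\sum_{j\in A}p_j^2/\norm p^2$. Up to sign, the last two coordinates of the error are
\[
\tau Np_{\min}(\alpha/a-1)\qquad\text{and}\qquad\tau\,\frac{\norm p^2}{p_{\max}}\,(a'/a-1).
\]
Both $Np_{\min}$ and $\norm p^2/p_{\max}$ are at least $1/r$. Also $W_0^2\le2r(1-\alpha)^2/k$, because $N\alpha(1-\alpha)\ge k/2$. Hence
\[
\abs{\alpha/a-1},\ \abs{a'/a-1}\le rW_0/\tau\le\sqrt2\,(1-\alpha)k^{-1/8}/\tau=o(1-\alpha).
\]
It follows that $a=(1+o(1))\alpha$ and $a'(1-a')=(1+o(1))\alpha(1-\alpha)$. By~\eqref{eq:G}, the first $N$ coordinates give
\[
\es(A)^2\ge\frac{\norm p^2\big(a'(1-a)^2+(1-a')a^2\big)}{a^2}\ge\frac{\norm p^2a'(1-a')}{a^2}=(1-o(1))W_0^2 .
\]
So $\ES(s)/D\ge(1-o(1))W_0$, matching~\eqref{eq:upper}. Finally $\zeta\le r/s$ and $W_0\ge\sqrt{k/2}/s$, so $\zeta/W=O(k^{-1/4})$.

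(c) Here $\bar m_s=m$, so $W\le m/(1-m)$ by~\eqref{eq:basic}. Let $n=N/2$. In $\R^{n+1}$, give the heavy keys the points $e_1,\dots,e_n$ and every light key the point $e_{n+1}$. Then $D^2\le1+\norm\mu^2=1+o(1)$. A set $A$ of size $n$ drops $\beta n$ heavy keys and keeps $\beta n$ light keys, for some $\beta\in[0,1]$. The first $n$ coordinates of $\sum_{j\in A}g_j$ have squared norm at least $(1-m)^2\beta(1-\beta)/n$, and the last coordinate is $m(1-m)(2\beta-1)$. As $p(A)\le1$,
\[
\es(A)^2\ge(1-m)^2\Big(\frac{\beta(1-\beta)}n+m^2\big(1-4\beta(1-\beta)\big)\Big)\ge(1-m)^2m^2
\]
for large $N$, since then $4m^2\le1/n$. Thus $W=(1+o(1))m$, while $\zeta\le4/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Put $\gamma=\varepsilon/10$, take an even $N$ polynomially large in $\abs\varphi$, and let $n$ be the largest even integer at most $(1-2\gamma)d$. Apply Lemma~\ref{lem:gadget} with $k=n/2$. Use the points $(u_j,\gamma)$ for $j\le n$, together with $N-n$ copies of $(0,-\gamma n/(N-n))$. For large $N$ they fit in $\R^d$. They sum to zero, and $D\le1+\gamma$.

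If $\varphi$ is satisfiable, the set $S$ together with half of the copies has sum zero. Otherwise, consider a set of size $N/2$ that contains $n/2+t$ of the first $n$ points. The last coordinate of its sum is $\gamma tN/(N-n)$. Once $n\ge\gamma^{-2}$, the squared norm of the sum is therefore at least
\[
(1-\gamma)\big(n/4-t^2/n\big)+\gamma^2t^2\ge(1-\gamma)n/4 .
\]
Hence $\ES(N/2)\ge\sqrt{(1-\gamma)n}/N>(1-\varepsilon)D\sqrt d/N$. Clearing denominators makes the points integral and preserves $\ES(N/2)/D$.
\end{proof}

\begin{proof}[Remark]
The same calculation applies to signed sums of the $n$ vectors $(u_j,\gamma)/(1+\gamma)$. It shows that for $n$ vectors in the Euclidean unit ball, it is $\NP$-hard to distinguish a signed sum equal to zero from all signed sums being longer than $(1-\varepsilon)\sqrt n$. Random signs have root-mean-square length at most $\sqrt n$.
\end{proof}

\section{Related Work}\label{app:related}
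The problem, its notation and the closable share come from Shi and Gu~\citep{shigu}, whose hardness proposition is the result that we strengthen. Geh et al.~\citep{geh} and Zhang et al.~\citep{dropkv} also reduce from \textsc{Partition}. The latter prove a multiplicative guarantee under a cone condition, which excludes the cancellation that our instances use. Haverbeck et al.~\citep{haverbeck} give lower bounds for approximating attention and finding the high-mass tokens quickly. In our setting the masses are given, and any polynomial running time is allowed.

The closest hardness results are in vector balancing. Strong $\NP$-hardness is known for a related subset-sum objective~\citep{ekp}. Charikar, Newman and Nikolov~\citep{cnn} separate set systems of discrepancy $0$ from those of discrepancy $\Omega(\sqrt n)$, and Zhang~\citep{zhang} obtains such a gap for Euclidean signed sums in the course of bounding their covariance. Both start from set splitting and lose a constant factor. Zhang also uses the projection that subtracts a block average, which is the first term of our $H_0$. Our gap has the optimal constant and extends to general masses and budgets. The existence bound that makes Proposition~\ref{prop:dim} sharp is Pinasco's~\citep{pinasco}, and it rests on~\citep{abg,tinarrage}.

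Several of our tools are borrowed. Reading nonnegative variables as randomized strategies in a two-prover game goes back to~\citep{fl,br}. Arora et al.~\citep{abhks} prove hardness of quadratic programming by forcing long codes to be nearly linear, decoding from the linear coefficients, and averaging over copies of variables. The biased long code is from Dinur and Safra~\citep{ds}. Lemma~\ref{lem:gadget} combines these ideas into a positive semidefinite form that vanishes exactly in the satisfiable case and otherwise nearly dominates the simplex on subsets of every size, which is what lets it be inserted into an arbitrary instance. In App.~\ref{app:sel}, the polynomial enumeration of rounded contributions from logarithmically many classes follows Chekuri and Khanna~\citep{ck}.

\end{document}
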